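\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prp}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\FL}{\mathcal F_L}
\newcommand{\EN}{\mathcal E_N}
\newcommand{\B}{\mathcal B}
\newcommand{\Diff}{\mathcal D}
\newcommand{\Tmax}{\overline T}

\title{Noise-Adaptive Linear Differentiators Attain the Optimal Accuracy\\
Exactly up to Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal estimation of the first $m$ derivatives of a signal with bounded $(m+1)$-th derivative is studied under bounded noise of unknown amplitude. For $m=1$, the best accuracy constant of exact differentiators is known to be attained by a linear differentiator that is adapted to an estimate of the noise amplitude. It is shown here that this is possible if and only if $m\le3$, when the noise estimate is required never to exceed the true amplitude and to be at least half the size of every recent jump of the input. For $m\le 3$, polynomial interpolation at adaptively scaled Chebyshev nodes attains the optimal constant for all $m$ derivatives, and it does so for signals in every finite-dimensional normed space. For $m\ge4$, no linear adaptive differentiator attains it for the first derivative. For these orders and signals in $\RR^3$ with the $\ell_1$ norm, no causal differentiator of any kind attains the scalar constant for the first derivative. The gap proven for the constants is small. However, a linear adaptive differentiator that meets the optimal bound for the first derivative at a single positive noise amplitude exceeds it, as the noise vanishes, by at least a factor that tends to two with growing order.
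\end{abstract}

\noindent\textbf{Keywords:} Differentiation, worst-case accuracy, adaptation, Landau--Kolmogorov inequalities

\section{Introduction}

A differentiator reconstructs the derivatives of a signal from noisy measurements. If a bound $L$ on the $(m+1)$-th derivative is known, then the first $m$ derivatives can be obtained in a way that is exact without noise and degrades continuously with the noise amplitude $N$. Sliding-mode differentiators achieve this without knowing $N$ \citep{levant98,levant03}. Their errors have the best possible order in $N$, which is dictated by the Landau--Kolmogorov inequalities \citep{levant17}.

The best possible constant was found for $m=1$ by \citet{sh23}. They showed that no causal exact differentiator has a worst-case error below $2\sqrt{2NL}$, and they attained this bound with a difference quotient whose step is computed from an estimate of $N$. Once that estimate is fixed, their differentiator is linear. \citet{aldana25} later added a filter that makes the output Lipschitz continuous.

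Optimal exact differentiators for scalar signals and arbitrary order were recently obtained by \citet{sh26}, by means of a new construction. They also report an extension of the original construction to $m=2$.\footnote{This is reference [20] of \citet{sh26}. It is cited here on the basis of their description, and no novelty is claimed for scalar signals with $m\le2$.} They note that this extension appears unsuitable for $m>2$, and that it left open whether the construction can be carried to all orders. Besides its simplicity, the linear adaptive structure has a further advantage. If several channels share one noise estimate and one linear formula, then every linear relation among their measurements is inherited by the derivative estimates.

This paper determines how far the linear adaptive technique reaches. The class considered allows any linear differentiator and any noise estimate with the two basic properties established by \citet[Proposition~5.6]{sh23}. For $m\le 3$, a member of this class is constructed that has the optimal accuracy constant for every derivative and in every finite-dimensional normed space. For $m\ge4$, every member is shown to be suboptimal for the first derivative, already for scalar signals. In $\RR^3$ with the $\ell_1$ norm, the same obstruction applies to all causal differentiators. Hence, the optimal constants of exact differentiation are all independent of the signal space if and only if $m\le3$, and the existence result of \citet{sh26} does not extend to general norms.

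Several classical ideas enter the proofs. The use of Chebyshev polynomials for inequalities between derivatives on the half-line is due to \citet{matorin55}, and the link between such inequalities and linear differentiation formulas is due to \citet{stechkin67}. Formulas with different steps are compared as in \citet{sh23} and, in statistics, in \citet{lepski90}. The $\ell_1$ example exploits the fact that the center of a smallest enclosing ball need not lie in the convex hull of the enclosed set \citep{klee60,garkavi64}.

Section~\ref{sec:problem} defines accuracy and the class of linear adaptive differentiators. The lower bounds are given in Section~\ref{sec:limits}, with the main Theorem~\ref{thm:lower}. Section~\ref{sec:linear} collects properties of linear differentiation formulas. These are used in Section~\ref{sec:adaptive} for the construction, whose properties are stated in the main Theorem~\ref{thm:upper}. Section~\ref{sec:conclusion} concludes the paper.

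\medskip\noindent\textbf{Notation:}
$X\neq\{0\}$ is a finite-dimensional real vector space with norm $\|\cdot\|$, and $\ell_1^d$ is $\RR^d$ with $\|x\|=\sum_i|x_i|$. The differentiation order is $m\ge1$, and $k\in\{1,\dots,m\}$ is the index of a derivative. The abbreviations
\[
 n=m+1,\qquad \theta=k/n,\qquad s_+=\max\{s,0\}
\]
are used throughout. Bounds on $n$-th derivatives hold almost everywhere, and the $m$-th derivative is then understood to be Lipschitz continuous.

\section{Preliminaries and Problem Statement}
\label{sec:problem}

This section adapts the notions of \citet{sh23} to order $m$ and to signals in $X$.

\subsection{Worst-case error and accuracy}

Fix $L>0$. Let $\FL$ be the set of $f:[0,\infty)\to X$ with $\|f^{(n)}\|\le L$, and let $\FL^R$ be its subset with $\|f^{(j)}(0)\|\le R$ for $j=0,\dots,m$. Let $\EN$ be the set of measurable $\eta:[0,\infty)\to X$ with $\|\eta(t)\|\le N$ for all $t$. The inputs $u=f+\eta$, taken over all values of $L$ and $N$, form a vector space $\mathcal U$. A differentiator $\Diff$ assigns outputs $y_k=\Diff_ku:[0,\infty)\to X$ to each $u\in\mathcal U$. It is \emph{causal} if $y_k(t)$ depends only on $u|_{[0,t]}$. Its worst-case error from time $t$ and its ultimate worst-case error are
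\[
 M^R_{N,k}(t)=\sup_{f\in\FL^R,\ \eta\in\EN}\ \sup_{\tau\ge t}
 \big\|f^{(k)}(\tau)-[\Diff_k(f+\eta)](\tau)\big\|,
 \qquad M_k^\infty(N)=\inf_{t\ge0}M^0_{N,k}(t).
\]
It is \emph{exact from the beginning} if $M^R_{0,k}(t)=0$ for all $t>0$, $R$ and $k$. It is \emph{robust almost from the beginning} if, for all $t>0$, $R$ and $k$, the difference $\Diff_k(f+\eta)-\Diff_kf$ tends to zero as $N\to0$, uniformly on $[t,\infty)$ and over $f\in\FL^R$, $\eta\in\EN$.

\begin{defin}\label{def:accuracy}
The \emph{asymptotic accuracy} $C_k$ of $\Diff$ is the infimum of those $C$ for which there are $\epsilon>0$ and a function $\mathcal T(R,N)$, continuous in $N$, with
\begin{equation}\label{eq:accuracy}
 M^R_{N,k}(\mathcal T(R,N))\le C\,N^{1-\theta}L^\theta
\end{equation}
for all $R\ge0$ and $N\in[0,\epsilon]$. The \emph{global accuracy} $\overline C_k\ge C_k$ is obtained by requiring \eqref{eq:accuracy} for all $N\ge0$.
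\end{defin}

\subsection{Optimal accuracy}

Let $\B(N,L)$ be the set of $v:(-\infty,0]\to\RR$ with $|v|\le N$ and $|v^{(n)}|\le L$. By scaling,
\begin{equation}\label{eq:LK}
 \sup_{v\in\B(N,L)}v^{(k)}(0)=\kappa_{n,k}N^{1-\theta}L^\theta ,
\end{equation}
where $\kappa_{n,k}\in(0,\infty)$ is the Landau--Kolmogorov constant of the half-line. Define
\[
 C_k^*=2^\theta\kappa_{n,k},\qquad
 W(N)=C_k^*N^{1-\theta}L^\theta=\sup_{v\in\B(N,2L)}v^{(k)}(0).
\]
For $m=1$, this gives $W(N)=2\sqrt{2NL}$. To pass between the half-line and bounded intervals, fix a smooth $\chi:(-\infty,0]\to[0,1]$ that equals one on $[-\frac12,0]$ and zero on $(-\infty,-\frac34]$.

\begin{lemma}\label{lem:cutoff}
There is a constant $\beta_n$ with the following property. Let $N,L>0$ and $t\ge(N/L)^{1/n}$, and suppose that $|v|\le N$ and $|v^{(n)}|\le L$ on $[-t,0]$. Then $\chi(\cdot/t)v$, extended by zero, belongs to $\B(N,(1+\delta)L)$ with $\delta=\beta_n(N/L)^{1/n}/t$. In particular, the supremum in \eqref{eq:LK} may be restricted to functions with bounded support.
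\end{lemma}
\begin{proof}
By scaling, let $N=L=1$. On an interval of length one, $v$ differs from its Taylor polynomial of degree $m$ by at most one. That polynomial is therefore bounded by two, so its coefficients, and hence all $v^{(j)}$, are bounded in terms of $n$. In the Leibniz formula for $(\chi(\cdot/t)v)^{(n)}$, every term other than $\chi v^{(n)}$ is thus $O(1/t)$. For the last claim, divide by $1+\delta$ and let $t\to\infty$.
\end{proof}

The following proposition identifies $C_k^*$ as the benchmark. For scalar signals, the tight lower bound and its attainability are due to \citet{sh23} for $m=1$ and to \citet{sh26} in general. A short proof of the form needed here is included.

\begin{prp}\label{prop:benchmark}
Every causal differentiator satisfies $C_k\ge C_k^*$. If $X=\RR$, then some causal differentiator has $\overline C_k=C_k^*$ for all $k$.
\end{prp}
\begin{proof}
Take $G\in\B(N/2,L)$ with bounded support, shift it to end at a large time $t$, and let $e\in X$ be a unit vector. On $[0,t]$, the input $-Ge$ is a noise-free signal, and it is also the signal $Ge$ with noise bounded by $N$. Hence $M_k^\infty(0)+M_k^\infty(N)\ge W(N)$. Since \eqref{eq:accuracy} forces $M_k^\infty(0)=0$, the first claim follows.

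For $X=\RR$ and $t>0$, let $W_t(N)$ be the supremum of $v^{(k)}(t)$ subject to $|v|\le N$ and $|v^{(n)}|\le2L$ on $[0,t]$. This function is nonnegative and concave, hence subadditive. The closed intervals with centers $g^{(k)}(t)$ and radii $W_t(\sup_{[0,t]}|u-g|)$, for $g\in\FL$, therefore intersect pairwise and so have a common point. The midpoint of their intersection has error at most $W_t(N)$, and Lemma~\ref{lem:cutoff} gives $W_t(N)\le(1+\beta_n(N/L)^{1/n}/t)W(N)$ for $t\ge(N/L)^{1/n}$.
\end{proof}

\subsection{Linear adaptive differentiators}

\begin{defin}\label{def:adaptive}
A \emph{noise estimate} with window $\Tmax\in(0,\infty]$ is a causal map from $u\in\mathcal U$ to a function $\hat N:[0,\infty)\to[0,\infty)$ such that
\begin{enumerate}[a)]
\item $\hat N(t)\le N$ for all $t$ whenever $u\in\FL+\EN$;
\item $\hat N(t)\ge\frac12\limsup_{\tau\to t_0^+}\|u(\tau)-u(t_0)\|$ for all $t_0\in[0,t)$ with $t_0\ge t-\Tmax$.
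\end{enumerate}
A differentiator is \emph{linear adaptive} if, for some noise estimate, each $y_k(t)$ is obtained from $u|_{[0,t]}$ by a linear map that depends only on $t$ and on $\hat N|_{(0,t]}$.
\end{defin}

The continuous-time differentiator of \citet{sh23} is of this type by their Proposition~5.6.\footnote{For $\hat N(t)=0$ it returns the left derivative of $u$. This is a linear map on a subspace, and any linear extension may be used. The same applies to the differentiator in Section~\ref{sec:adaptive}.} So is every linear observer with zero initial state whose gains are scheduled by a noise estimate. Some restriction on $\hat N$ is needed, since an arbitrary real parameter could encode the output of a nonlinear differentiator.

The problem addressed in this paper is to find the orders $m$ for which $C_1^*,\dots,C_m^*$ can be attained by a linear adaptive differentiator, and the orders for which they can be attained in every space $X$.

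\section{Performance Limits from Order Four On}
\label{sec:limits}

\subsection{Accuracy lower bounds}

For $c\in(0,1)$, define
\[
 \rho(c)=(1+c)^{1-\theta}\Big(\frac{1-c}{2}\Big)^{\theta}.
\]
The first main theorem is proven in Section~\ref{sec:proof:lower}.

\begin{theorem}\label{thm:lower}
Suppose that one of the following conditions holds:
\begin{enumerate}[(i)]
\item $X$ is arbitrary, $\Diff$ is linear adaptive, and $c\in(0,1)$;
\item $X=\ell_1^d$ with $d\ge3$, $\Diff$ is any causal differentiator, and $c=1-2/d$.
\end{enumerate}
Then, the following statements are true:
\begin{enumerate}[a)]
\item If $\rho(c)>1$, then
\[
 C_k\ \ge\ C_k^*\,\sup_{q>0}\frac{\rho(c)+c\,q^{1-\theta}}{1+c\,(1+q)^{1-\theta}}\ >\ C_k^*.
\]
\item If $M_k^\infty(N_2)\le W(N_2)$ for one $N_2>0$, then $\liminf_{N\to0^+}M_k^\infty(N)/W(N)\ge\rho(c)$.
\end{enumerate}
In particular, if $5k\le m+1$, then $C_k>C_k^*$ for every linear adaptive differentiator and for every causal differentiator in $\ell_1^3$. This includes $k=1$ for all $m\ge4$.
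\end{theorem}

\begin{remark}[Size of the gap]
The margin in item a) is small. For $m=4$, $k=1$, $c=\frac12$, it is of the order $10^{-6}$, and it is not claimed to be sharp. The factor in item b) is substantial. For $k=1$ and $c=1-2/n$, it equals $(2m)^{m/n}/n$, which exceeds $1.05$, $1.13$ and $1.34$ for $m=4$, $5$ and $9$, and tends to $2$. For comparison, differentiating a best uniform approximation $g\in\FL$ of $u|_{[0,t]}$ gives $\overline C_k\le2^{1-\theta}C_k^*$ in every $X$, by $\|f-g\|\le2N$ and Lemma~\ref{lem:cutoff}. At high order, meeting the optimal bound at one amplitude thus forfeits almost all of the advantage over this simple method for small noise.
\end{remark}

\begin{remark}[Conservation laws]
The map $x\mapsto(x_1+x_2+x_3,\ x_1-x_2-x_3,\ x_2-x_1-x_3,\ x_3-x_1-x_2)$ is an isometry from $\ell_1^3$ onto the vectors in $\RR^4$ with zero sum, equipped with the maximum norm. Consider four individually bounded channels whose signals and noises each sum to zero. For $m\ge4$, estimates that sum to zero cannot have the accuracy $C_1^*$ in all four channels. For $m\le3$ they can, by Theorem~\ref{thm:upper}.
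\end{remark}

\subsection{Worst-case errors at two noise amplitudes}

The theorem rests on a conflict between a small amplitude $N_1$ and a large amplitude $N_2$.

\begin{prp}\label{prop:two}
Assume (i) or (ii) of Theorem~\ref{thm:lower}, and let $\rho'<\rho(c)$. Then there is $\overline N>0$ such that
\begin{equation}\label{eq:two}
 M_k^\infty(N_1)+c\,M_k^\infty(N_2)\ \ge\ \rho'\,W(N_1)+c\,W(N_2-N_1)
\end{equation}
holds for all $N_1\in(0,\overline N]$ and all $N_2>N_1$.
\end{prp}
\begin{proof}
By \eqref{eq:LK} and Lemma~\ref{lem:cutoff}, there is $h\in\B(N_1,\frac{1-c}{1+c}L)$ that vanishes on some interval $(-\infty,-\ell]$ and satisfies $(1+c)h^{(k)}(0)\ge\rho'W(N_1)$. By scaling, $\ell$ can be taken proportional to $N_1^{1/n}$. In case (i), choose $\overline N$ such that $2\ell\le\Tmax$ for $N_1\le\overline N$. In case (ii), $\overline N$ is arbitrary. Let $G\in\B(\frac{N_2-N_1}2,L)$ have bounded support.

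Shift $h$ and $G$ to end at a time $t$ that is so large that both vanish near time zero. All signals below are specified on $[0,t]$ and have zero initial conditions. They are continued by their Taylor polynomials of degree $m$, and the noises by zero. Write $M_j=M^0_{N_j,k}(t)$. It will be shown that some $\sigma\in\RR$ satisfies
\begin{equation}\label{eq:pair}
 M_2\ge G^{(k)}(t)-\sigma,\qquad
 M_1\ge c\,G^{(k)}(t)+(1+c)h^{(k)}(t)+c\,\sigma .
\end{equation}
Then $M_1+cM_2\ge\rho'W(N_1)+2cG^{(k)}(t)$. The right-hand side does not depend on the shift, and the supremum of $2G^{(k)}(t)$ over $G$ is $W(N_2-N_1)$. Hence \eqref{eq:two} follows.

\emph{Case (i).} First let $X=\RR$. On $[0,t-\ell]$, let $J$ be a square wave with values $\pm N_1$ that changes sign immediately after each of the instants $0,\ell,2\ell,\dots$ smaller than $t-\ell$. Set $J=0$ on $(t-\ell,t]$. Then $|h\pm J|\le N_1$. Consider the four inputs
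\[
 u_\pm=-(G+h)\pm J,\qquad \tilde u_\pm=c\,(G+h)\pm J .
\]
The inputs $u_\pm$ arise from the signal $-G$, and the inputs $\tilde u_\pm$ arise from the signal $\tilde f=cG+(1+c)h$, in both cases with the noise $-h\pm J$. The latter signal is admissible, because $|\tilde f^{(n)}|\le cL+(1-c)L$. For $0<\tau\le t$, the interval $[\tau-\Tmax,\tau)$ contains a jump of size $2N_1$. By Definition~\ref{def:adaptive}, all four inputs therefore have $\hat N=N_1$ on $(0,t]$, and the same linear functional produces $y_k(t)$ for all of them.

Let $\sigma$ be the value of this functional at $-(G+h)$. The outputs for $\tilde u_+$ and $\tilde u_-$ have the mean $-c\sigma$, which gives the second inequality in \eqref{eq:pair}. The outputs for $u_+$ and $u_-$ have the mean $\sigma$. These two inputs also arise from the signal $G$ with the noise $-2G-h\pm J$, which is bounded by $N_2$. This gives the first inequality. For general $X$, multiply all inputs by a unit vector $e$, and apply to the outputs a linear functional of norm one that equals one at $e$.

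\emph{Case (ii).} Let $e_1,\dots,e_d$ be the standard basis and let $e=\frac1d\sum_ie_i$, so that $\|e\|=1$. Define
\[
 u=-(G+h)e,\qquad f_0=Ge,\qquad f_i=-Ge+h\,(e_i-e),\quad i=1,\dots,d .
\]
Then $f_0$ is admissible, $\|u-f_0\|=|2G+h|\le N_2$, and $\|u-f_i\|=\|he_i\|\le N_1$.

To see that $f_i$ is admissible, note that $\frac{1-c}{1+c}=\frac1{d-1}$. By convexity, it suffices to show $\|\alpha e+\beta(e_i-e)\|\le L$ for $|\alpha|=L$ and $|\beta|=L/(d-1)$. The entries of this vector are $(\alpha+(d-1)\beta)/d$ and $(\alpha-\beta)/d$. None has the sign opposite to that of $\alpha$, and their sum is $\alpha$. The norm thus equals $L$.

Let $y=[\Diff_ku](t)$, and let $\sigma$ be the sum of its entries. Summing the entries of $f_0^{(k)}(t)-y$ gives the first inequality in \eqref{eq:pair}. The functionals $\phi_i(x)=2x_i-\sum_jx_j$ have norm one and satisfy
\[
 \phi_i(e_i)=1,\qquad\phi_i(e)=-c,\qquad\frac1d\sum_i\phi_i(y)=-c\sigma .
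\]
Averaging the inequalities $M_1\ge\phi_i(f_i^{(k)}(t)-y)$ over $i$ gives the second one.
\end{proof}

\subsection{Proof of the Main Theorem~\ref{thm:lower}}
\label{sec:proof:lower}

For item a), let $C$ satisfy \eqref{eq:accuracy} for small $N$. Then $M_k^\infty(N)\le(C/C_k^*)W(N)$ for such $N$. Insert this into \eqref{eq:two} with $N_2=(1+q)N_1$ and small $N_1$, divide by $W(N_1)$, and let $\rho'\to\rho(c)$. This proves the first inequality. The second one holds because $(1+q)^{1-\theta}-q^{1-\theta}\to0$ as $q\to\infty$.

For item b), \eqref{eq:two} gives $M_k^\infty(N_1)\ge\rho'W(N_1)-c\,[W(N_2)-W(N_2-N_1)]$. The bracket is $O(N_1)$ as $N_1\to0$, and is hence negligible compared with $W(N_1)$.

Finally, $c=\frac13$ is admissible in case (i) and, with $d=3$, in case (ii). For $\theta\le\frac15$, one has $\rho(\frac13)=4^{1-\theta}/3\ge(256/243)^{1/5}>1$. \qed

\section{Linear Differentiators at Chebyshev Nodes}
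\label{sec:linear}

From now on, $n\in\{2,3,4\}$. Let $P_n$ be the Chebyshev polynomial of the first kind, and set
\[
 \Lambda=P_n^{(n)}=2^{n-1}n!,\qquad \Omega=P_n^{(k)}(1),\qquad
 \omega=\sup_{v\in\B(1,\Lambda)}v^{(k)}(0).
\]
All approximate decimals below are roundings of explicitly defined algebraic numbers.

\subsection{Rules and their kernels}

A formula $Dv=\sum_j\nu_jv(-\sigma_j)$ with finitely many nodes $\sigma_j\ge0$ is called a \emph{rule} if it returns $v^{(k)}(0)$ for all polynomials of degree at most $m$. Taylor's formula then yields the Peano representation
\begin{equation}\label{eq:peano}
 v^{(k)}(0)-Dv=\int_0^\infty K(s)\,v^{(n)}(-s)\,ds,\qquad
 K(s)=p(s)-\sum_j\nu_j\frac{(s-\sigma_j)_+^m}{m!},
\end{equation}
where $p(s)=s^{m-k}/(m-k)!$. The kernel $K$ vanishes beyond the last node.

\begin{lemma}\label{lem:rolle}
Suppose that the weights of the difference of two distinct rules, ordered by their nodes, change sign $j$ times. Then the difference of their kernels changes sign at most $j-n$ times.
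\end{lemma}
\begin{proof}
Extended by zero, the difference of the kernels is a compactly supported spline of degree $m$. By Rolle's theorem, each of $m$ differentiations adds at least one sign change. The result is a compactly supported step function, whose jumps change sign at least once more. Up to a common sign, these jumps are the given weights.
\end{proof}

Let $\tau_j=1-\cos(j\pi/n)$ for $j=0,\dots,m$. For $T>0$, let $D_Tv$ be the $k$-th derivative at zero of the polynomial of degree at most $m$ that interpolates $v$ at the points $-T\tau_j$. The Lagrange formula gives
\[
 D_Tv=T^{-k}\sum_{j=0}^m(-1)^jw_j\,v(-T\tau_j)\qquad\text{with } w_j>0 .
\]
Denote the kernel of this rule by $K_T$, and set $a=(1-\theta)\Omega$ and $b=\theta\Omega/2$. Table~\ref{tab} lists the constants.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc|c}
$(n,k)$&$\Omega$&$a$&$b$&$w_0$&$w_1$&$\underline\omega$\\\hline
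$(2,1)$&4&2&1&1&1&4\\
$(3,1)$&9&6&$3/2$&$8/3$&3&9\\
$(3,2)$&24&8&8&$8/3$&4&24\\
$(4,1)$&16&12&2&5&$3+2\sqrt2$&15.9625\\
$(4,2)$&80&40&20&12&$10+6\sqrt2$&79.6\\
$(4,3)$&192&48&72&12&$12+6\sqrt2$&191
\end{tabular}
\caption{Constants of the rules $D_T$ and lower bounds $\underline\omega$ for $\omega$.}
\label{tab}
\end{table}

\begin{lemma}\label{lem:kernel}
One has $\sum_jw_j=a$ and $\Lambda\int_0^\infty K_T=2bT^{n-k}$. Moreover, $0\le K_T\le K_S$ for $T\le S$, and $\omega\le\Omega$.
\end{lemma}
\begin{proof}
The function $v(x)=P_n(1+x)$ satisfies $v(-\tau_j)=(-1)^j$, so $D_1v=\sum_jw_j$. Its interpolation error is $x\dot v(x)/n$, because this polynomial vanishes at all points $-\tau_j$ and has the same leading term as $v$. The $k$-th derivative of this error at zero is $\theta\Omega$. Together with \eqref{eq:peano} and scaling, this gives both identities.

If $S>T$ and $S/T$ is close enough to one, then the weights of $D_T-D_S$ have as signs the first $2n-1$ entries of $+,-,+,+,-,-,+$. These contain $n$ sign changes. By Lemma~\ref{lem:rolle}, $K_S-K_T$ has constant sign, and its integral is positive. Iteration gives $K_T\le K_S$ for all $T\le S$. Since $K_T(s)=0$ for fixed $s>0$ and small $T$, all kernels are nonnegative. Finally, \eqref{eq:peano} for $D_1$ yields $\omega\le a+2b=\Omega$.
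\end{proof}

\subsection{Bounds for the Landau--Kolmogorov constants}

For $n=4$, the constants $\omega$ are slightly smaller than $\Omega$ and are known numerically from the perfect splines of \citet{sc70}. The bounds needed here are obtained from an explicit spline of the same kind.

\begin{lemma}\label{lem:omega}
In each row of Table~\ref{tab}, $\omega\ge\underline\omega$.
\end{lemma}
\begin{proof}
For $n=2$, take $v(x)=2(1+x)_+^2-1$. For $n=3$, take $P_3(1+x)$ on $[-\frac32,0]$. Its derivative vanishes at $-\frac32$ and $-\frac12$, so repeated even reflection of the piece between these points continues it to an element of $\B(1,24)$.

For $n=4$, let $Q(s)=s^4-6s^2+5$. The Euler spline $Z$, given by $Z=Q$ on $[-1,1]$ and $Z(s+2)=-Z(s)$, is three times continuously differentiable, with $|Z|\le5$ and $|Z^{(4)}|=24$. Let $V=Z$ on $(-\infty,-3]$ and
\[
 V(s)=Q(s+4)-2(s+2.999734)_+^4+2(s+0.99264)_+^4\qquad\text{for } s\ge-3 .
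\]
Then $V$ has the same smoothness, and $|V^{(4)}|=24$. On $[-3,-0.99264]$,
\[
 V(s)+Q(s+2)=2(s+3)^4-2(s+2.999734)_+^4\in[0,\,0.02],
\]
so $-5\le V\le0.1$ there. For $s\ge-0.99264$, $V$ is a quartic polynomial with the rounded coefficients
\[
 V(s)\approx s^4-0.056752\,s^3-6.1568388\,s^2-0.1178922\,s+4.9992152 .
\]
One critical point of this polynomial lies near $-1.73$, outside of the range considered. The other two lie near $-0.0096$ and $1.7807$, with the values $4.99978$ and $-4.99928$. At $s_0=2.51927$,
\[
 V(s_0)\approx4.99993,\qquad \dot V(s_0)>31.7364,\qquad \ddot V(s_0)>62.98,\qquad V^{(3)}(s_0)>60.12 .
\]
Hence $|V|\le5$ on $(-\infty,s_0]$, and $v(x)=V(s_0+40^{1/4}x)/5$ belongs to $\B(1,192)$. Its first three derivatives at zero exceed $15.9625$, $79.6$ and $191$.
\end{proof}

The case $(n,k)=(4,1)$ also requires a refinement for functions that do not end at their upper bound.

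\begin{lemma}\label{lem:flow}
Let $(n,k)=(4,1)$. Every $v\in\B(1,192)$ satisfies $\dot v(0)+4(1-v(0))\le\omega$.
\end{lemma}
\begin{proof}
Continue $v$ to $x>0$ by its cubic Taylor polynomial, and let $\Phi=\dot v+4(1-v)$. Consider a point $x$ such that $|v|\le1$ on $(-\infty,x]$. Since the Taylor remainder at distance $s$ is at most $8s^4$,
\[
 -65\le64\,v(x-\tfrac14)-v(x-1)\le63\,v(x)-15\,\dot v(x)+\tfrac32\,\ddot v(x)+10 .
\]
Thus $\ddot v\ge10\dot v-42v-50$ at $x$. If also $\Phi(x)>\omega$, then $\omega>15.9$ implies, at $x$,
\[
 \dot v\ge\Phi-8>7,\qquad \dot\Phi=\ddot v-4\dot v\ge6\Phi-74-18v\ge6\Phi-92>0 .
\]
Suppose that $\Phi(0)>\omega$. Then $v$ and $\Phi$ both increase until $v$ reaches the value one, at some finite $x^*\ge0$. At that point, $\dot v(x^*)=\Phi(x^*)>\omega$, although $v(x^*+\cdot)\in\B(1,192)$. This contradicts the definition of $\omega$.
\end{proof}

\section{Optimal Linear Adaptive Differentiators up to Order Three}
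\label{sec:adaptive}

\subsection{Proposed differentiator}

Let $\gamma=6.9$. Set $y_k(0)=0$ and $\hat N(0)=0$. For $t>0$, define
\begin{subequations}\label{eq:diff}
\begin{align}
 \hat N(t)&=\min_{g\in\FL}\ \sup_{\tau\in[0,t]}\|u(\tau)-g(\tau)\|,\label{eq:Nhat}\\
 \hat T(t)&=\min\bigg\{\frac t2,\ \Big(\frac{\gamma\Lambda\hat N(t)}{2L}\Big)^{1/n}\bigg\},\\
 y_k(t)&=\hat T(t)^{-k}\sum_{j=0}^m(-1)^jw_j\,u\big(t-\tau_j\hat T(t)\big)\qquad\text{if }\hat N(t)>0 .
\end{align}
\end{subequations}
If $\hat N(t)=0$, then $y_k(t)$ is the $k$-th left derivative of $u$ at $t$. In words, $\hat N$ is the least noise amplitude that explains the measurements, and the outputs are the derivatives of a single interpolation polynomial through $m+1$ values of $u$. The second main theorem is proven in Section~\ref{sec:proof:upper}.

\begin{theorem}\label{thm:upper}
Let $m\le3$ and let $X$ be any finite-dimensional normed space. Then, the following statements are true for the differentiator \eqref{eq:diff} and all $k=1,\dots,m$:
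\begin{enumerate}[a)]
\item It is well-defined on $\mathcal U$, causal and linear adaptive.
\item With $\lambda=(\Lambda N/(2L))^{1/n}$, it satisfies
\[
 M^R_{N,k}(t)\le\Big(1+\frac{\beta_n\lambda}{t}\Big)W(N)
\]
for all $N,R\ge0$ and all $t>0$ with $t\ge6\lambda$.
\item It is exact from the beginning and robust almost from the beginning, and its accuracy is optimal: $C_k=\overline C_k=C_k^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
Optimality is meant in the sense of Definition~\ref{def:accuracy}. The stronger property of being optimal at each finite time, which \citet{sh26} study for scalar signals, is not claimed. Note also that \eqref{eq:Nhat} is a convex problem that involves the whole past of the input.
\end{remark}

\subsection{Worst-case error upper bound}

The essential step is a scalar inequality in units where $N=1$ and $2L=\Lambda$. In it, $h$ stands for the difference between the true signal and a minimizer in \eqref{eq:Nhat}, and $\xi$ stands for the residual of that minimizer.

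\begin{prp}\label{prop:key}
Let $0<T\le\gamma^{1/n}$ and $\varepsilon=T^n/\gamma$. Suppose that $h,\xi:(-\infty,0]\to\RR$ satisfy $|h^{(n)}|\le\Lambda$, $|\xi|\le\varepsilon$ and $|h-\xi|\le1$. Then
\[
 E:=D_T(h-\xi)+bT^{n-k}\le\omega .
\]
\end{prp}

Its proof uses the following comparison with a second rule.

\begin{lemma}\label{lem:compare}
In the setting of Proposition~\ref{prop:key}, let $D$ be a rule whose kernel satisfies $K\ge K_T$ on $[0,T\tau_m]$ and whose weight at zero satisfies $0\le\nu_0\le w_0T^{-k}$. With $a'=\sum_j|\nu_j|$ and $\Omega'=a'+\Lambda\int_0^\infty|K|$, one has
\begin{equation}\label{eq:compare}
 E\le\Omega'-T^{n-k}\Big(b-\frac{a+(a'-2\nu_0)T^k}{\gamma}\Big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:peano},
\[
 D_T(h-\xi)=D(h-\xi)+(D-D_T)\xi+\int_0^\infty\big(K(s)-K_T(s)\big)h^{(n)}(-s)\,ds .
\]
The first term is at most $a'$. The second is at most $\varepsilon(aT^{-k}+a'-2\nu_0)$, because the weights at zero partly cancel. Since $|K-K_T|=|K|-K_T$, the third is at most $\Lambda\int|K|-2bT^{n-k}$.
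\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Four cases are distinguished, which together cover all $T$ for every pair $(n,k)$.

\emph{Case 1: $T\ge1$, or $(n,k)=(4,1)$ and $T\ge0.81$.}
By Lemma~\ref{lem:kernel}, $E\le aT^{-k}+bT^{n-k}$. This bound is convex in $T$, so only the end points need to be checked. In the order of the rows of Table~\ref{tab}, its values there are at most
\[
\begin{array}{l|cccccc}
\text{left end}&3&7.5&16&15.88&60&120\\
T=\gamma^{1/n}&3.4&8.6&17.5&15.92&67.8&128
\end{array}
\]
and each of them is smaller than $\underline\omega$.

\emph{Case 2: $n\le3$ and $T\le1$, or $n=4$, $k\ge2$ and $0.24\le T\le1$.}
By Lemma~\ref{lem:kernel}, Lemma~\ref{lem:compare} applies with $D=D_1$ and $\Omega'=\Omega$. The bracket in \eqref{eq:compare} is at least $b-2(a-w_0)/\gamma$. For $n\le3$, this is positive, so $E\le\Omega=\underline\omega$. For $(4,2)$ and $(4,3)$, it exceeds $11$ and $61$. This gives $E\le79.4$ and $E\le178$, respectively.

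\emph{Case 3: $(n,k)=(4,1)$ and $0.28\le T\le0.81$.}
Let $D$ be the rule with the nodes $(\sigma_0,\dots,\sigma_4)=(0,\tau_1,1,1.8,2.5)$ and with $\nu_3=-(11/4)^3\nu_4$. This relation and exactness on cubic polynomials determine the weights
\[
 (\nu_0,\dots,\nu_4)\approx(5.004700,\ -5.833621,\ 0.9862394,\ -0.16526556,\ 0.007946653).
\]
By exactness, the kernel can be written as $K(s)=-\frac16\sum_j\nu_j(\sigma_j-s)_+^3$. It is therefore positive on $[1,1.4)$ and negative on $(1.4,2.5)$.

The weights of $D_{0.81}-D$ are located at
\[
 0<0.81\tau_1<\tau_1<0.81<1<0.81\tau_3<1.8<2.5
\]
and have the signs $+,-,+,+,-,-,+,-$. By Lemma~\ref{lem:rolle}, $K-K_{0.81}$ changes sign at most once. It does so at $1.4$, because $0.81\tau_3<1.4$. Consequently, $K\ge K_{0.81}\ge K_T\ge0$ on $[0,1.4]$. Since also $\nu_0\le5/T$, Lemma~\ref{lem:compare} applies. One finds $a'\approx11.99777$ and
\[
 192\int_0^\infty|K|=-8\sum_j\nu_j\big[\sigma_j^4-2(\sigma_j-1.4)_+^4\big]\approx3.96780 .
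\]
Thus $\Omega'<15.9656$ and $a'-2\nu_0<2$, and \eqref{eq:compare} yields
\[
 E\le15.9656-T^3(1.8-2T)/6.9 .
\]
The subtracted term is log-concave on $[0.28,0.81]$ and exceeds $0.0039$ at both end points. Hence $E\le15.9617<\underline\omega$.

\emph{Case 4: $n=4$, with $T\le0.28$ if $k=1$ and $T\le0.24$ if $k\ge2$.}
As $T\to0$, the inequality becomes tight, so numerical bounds for $\omega$ no longer suffice. Instead, $h$ is modified into a function to which the definition of $\omega$ can be applied.

Let $\ell=T\tau_3<0.48$, and let $r(s)=192-h^{(4)}(-s)\in[0,384]$. Define
\[
 z(x)=\frac16\int_0^\ell(x+s)_+^3\,r(s)\,ds,\qquad
 \zeta=\frac{z(0)}2\le8\ell^4,\qquad v=h+z-\zeta .
\]
Then $v^{(4)}=192$ on $[-\ell,0]$, and $v^{(4)}=h^{(4)}$ elsewhere. Since $0\le z\le2\zeta$, one has $v\in\B(A,192)$ with $A=1+\varepsilon+\zeta<1.5$.

For $s\in[0,\ell]$, one has $(s-T\tau_1)_+\le(1-\tau_1/\tau_3)s=(2\sqrt2-2)s$. Dropping the nonpositive term with $j=2$ from the kernel in \eqref{eq:peano} gives
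\[
 K_T(s)\le p(s)-\frac{w_0-(2\sqrt2-2)^3w_1}{6T^k}\,s^3\le p(s)-\frac{a}{12}\,s^3 .
\]
Indeed, for $k=1,2,3$ the numerator exceeds $1.686$, $1.49$, $0.353$, while $aT^k/2$ is at most $1.68$, $1.152$, $0.332$. Now $z^{(k)}(0)=\int_0^\ell pr$ and $\zeta=\frac1{12}\int_0^\ell s^3r(s)\,ds$. Therefore,
\begin{equation}\label{eq:surgery}
 D_Th=h^{(k)}(0)-2bT^{4-k}+\int_0^\ell K_T\,r\ \le\ v^{(k)}(0)-a\zeta-2bT^{4-k}.
\end{equation}
Moreover, concavity and $\omega\le\Omega$ give $\omega A^{1-\theta}\le\omega+a(\varepsilon+\zeta)$.

For $k\ge2$, insert $v^{(k)}(0)\le\omega A^{1-\theta}$ into \eqref{eq:surgery} to obtain
\[
 E\le\omega+a\varepsilon(1+T^{-k})-bT^{4-k}\le\omega-T^{4-k}(b-2a/\gamma)\le\omega .
\]
For $k=1$, apply Lemma~\ref{lem:flow} to $v(A^{1/4}\cdot)/A$. Since $A-v(0)\ge\varepsilon-\xi(0)\ge0$ and $4A^{-1/4}\ge3.6$,
\[
 \dot v(0)\le\omega A^{3/4}-4A^{-1/4}(A-v(0))\le\omega+12(\varepsilon+\zeta)-3.6\,(\varepsilon-\xi(0)).
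\]
The weight of $D_T$ at zero is $5/T>3.6$, so $3.6\,\xi(0)-D_T\xi\le(12/T-3.6)\varepsilon$. With \eqref{eq:surgery}, this gives
\[
 E\le\omega+\Big(4.8+\frac{12}T\Big)\varepsilon-2T^3=\omega-\frac{T^3(1.8-4.8\,T)}{6.9}\le\omega .\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem~\ref{thm:upper}}
\label{sec:proof:upper}

\noindent\textbf{Item a).}
A minimizing sequence in \eqref{eq:Nhat} is uniformly bounded on $[0,t]$. So are its derivatives up to order $n$, as in the proof of Lemma~\ref{lem:cutoff}. The minimum is thus attained by the Arzel\`a--Ascoli theorem. If it is zero, then $u$ coincides on $[0,t]$ with an element of $\FL$, and the required left derivatives exist. Property a) of Definition~\ref{def:adaptive} follows by taking $g=f$. Property b) holds with $\Tmax=\infty$, because every $g$ is continuous. Causality and linearity for given $\hat N(t)$ are clear from \eqref{eq:diff}.

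\medskip\noindent\textbf{Item b).}
For $N=0$, one has $\hat N=0$ and $y_k(t)=f^{(k)}(t)$ for all $t>0$. Let $N>0$, $u=f+\eta$ and $t\ge6\lambda$. Set $\varepsilon=\hat N(t)/N\le1$ and $T=(\gamma\varepsilon)^{1/n}$. Since $\gamma^{1/n}\le\gamma^{1/n}\tau_m<3$, one has $\hat T(t)=\lambda T$ and $T\tau_m<3$.

Let $g$ be a minimizer in \eqref{eq:Nhat}. Choose a linear functional $\phi$ of norm one with $\phi(f^{(k)}(t)-y_k(t))=\|f^{(k)}(t)-y_k(t)\|$. For $x\in[-t/\lambda,0]$, define
\[
 h(x)=\frac1N\,\phi\big((f-g)(t+\lambda x)\big),\qquad
 \xi(x)=\frac1N\,\phi\big((u-g)(t+\lambda x)\big).
\]
Then $|h^{(n)}|\le\Lambda$, $|\xi|\le\varepsilon$, $|h-\xi|\le1$ and $|h|\le2\le\Lambda$. Let $\delta=\beta_n\lambda/t$, multiply both functions by $\chi(\lambda x/t)/(1+\delta)$, and extend them by zero. By Lemma~\ref{lem:cutoff}, the resulting functions obey the same bounds on $(-\infty,0]$. On $[-3,0]$, they equal $h/(1+\delta)$ and $\xi/(1+\delta)$.

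If $\varepsilon>0$, then Proposition~\ref{prop:key} implies $D_T(h-\xi)+bT^{n-k}\le(1+\delta)\omega$. By \eqref{eq:peano} and Lemma~\ref{lem:kernel}, the rule with step $\lambda T$ makes an error of at most $2bL(\lambda T)^{n-k}/\Lambda=N\lambda^{-k}bT^{n-k}$ on the signal $\phi(f)$. Hence,
\[
 \|f^{(k)}(t)-y_k(t)\|\le N\lambda^{-k}\big[D_T(h-\xi)+bT^{n-k}\big]
 \le(1+\delta)N\lambda^{-k}\omega=(1+\delta)W(N).
\]
If $\varepsilon=0$, then the error equals $N\lambda^{-k}h^{(k)}(0)$, and the same bound follows from the definition of $\omega$. The bound decreases with $t$, which proves the claim.

\medskip\noindent\textbf{Item c).}
Exactness is item b) for $N=0$. Robustness follows from exactness, because the bound in item b) tends to zero with $N$ for each fixed $t>0$. For any $\delta>0$, the function $\mathcal T(R,N)=1+\max\{6,\beta_n/\delta\}\lambda$ is continuous in $N$ and satisfies \eqref{eq:accuracy} with $C=(1+\delta)C_k^*$ for all $N\ge0$. Thus $\overline C_k\le C_k^*$, and Proposition~\ref{prop:benchmark} gives equality. \qed

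\section{Conclusion}
\label{sec:conclusion}

Linear adaptive differentiators in the sense of Definition~\ref{def:adaptive} can attain all optimal accuracy constants of exact differentiation if and only if the order is at most three. The same threshold decides whether these constants are attainable, by any causal differentiator, in every finite-dimensional normed space. Up to order three, one interpolation polynomial with an adapted node spacing suffices for all derivatives and all norms. From order four on, the requirements at small and at large noise amplitudes are incompatible for the first derivative, both within the linear adaptive class and in $\ell_1^3$.

Beyond order three, the exact size of the loss remains open, as does the precise range of higher derivatives that are affected. The results also do not decide whether a general nonlinear differentiator can attain all scalar constants for Euclidean norms at these orders.

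\end{document}
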